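\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}

\title{Minimax Recovery of Activations on Arbitrary Graphs\\ from Adaptive Compressive Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a cluster with small cut size in a known graph can be recovered from adaptive, noisy linear measurements. For every graph, we bound the minimax Hamming risk above and below in terms of one combinatorial quantity, the hidden volume. The constants do not depend on the graph. In the regime studied by Krishnamurthy, Sharpnack and Singh, the bounds give a necessary and sufficient signal-to-noise ratio for consistent recovery, with no logarithmic gap. On lattices this ratio can be polynomially smaller than the one previously known to suffice. We also give a linear-time procedure that strengthens their cluster-specific guarantee and attains the optimal rate for the worst connected graph.
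\end{abstract}

\section{Introduction}
Let $C^\star$ be an unknown set of $k$ vertices in a graph on $n$ vertices, with at most $\rho$ edges leaving it. We wish to estimate $C^\star$ from observations
\[
y_i=\mu\, a_i^T\one_{C^\star}+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2)\ \text{independent},\qquad \sum_i\|a_i\|^2\le m,
\]
where each $a_i$ may depend on the earlier observations. Without the graph, the signal-to-noise ratio (SNR) $\mu/\sigma$ must be of order at least $\sqrt{n/m}$ \cite{ACD}, and order $\sqrt{(n/m)\log k}$ is enough for exact recovery \cite{MN}. The question is how much the graph helps.

Krishnamurthy, Sharpnack and Singh \cite{KSS} introduced this problem. They sense along a dendrogram, that is, a hierarchical partition of the graph. Let $\Mcal$ be the set of maximal dendrogram blocks contained in $C^\star$, and let $M_{\min}$ be the smallest. Their main theorem gives consistent recovery when
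\begin{equation}\label{eq:kss}
\frac\mu\sigma=\omega\left(\frac{(\rho+k)\,\mathrm{polylog}(n,\rho)}{\sqrt{mk}}+\frac1{|M_{\min}|}\sqrt{\frac nm\log((\rho+k)\log n)}\right).
\end{equation}
Their lower bound concerns exact recovery only, and they leave open a characterization of the gain from structure.

Matching bounds are known for several families of prescribed shapes. These include rectangles in a grid \cite{BKRS}, and unions of intervals or stars of a known common size, for which Castro and T\'anczos \cite{CT} determine the exact recovery rate under sparsity conditions. Rooted subtrees are treated in \cite{SH}. For the cut-size class on a general graph, we know of no improvement on \cite{KSS}. A related literature selects vertices whose labels are then revealed without noise. There, Guillory and Bilmes \cite{GB} bound the error through the expansion of sets that avoid the queries, and Cesa-Bianchi \emph{et al.}\ \cite{CGVZ} obtain optimal results on trees. Our hidden volume is an analogue of their quantity for a sensing budget.

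This paper has two main results. The first bounds the minimax risk on every graph from both sides. Spread the sensing energy over the vertices, and call a set hidden if a single measurement with these weights barely registers it. The risk is governed by the total size of the hidden sets that an adversary can activate with $\rho$ cut edges, when the energy is spread as well as possible. The second result is a linear-time procedure. It removes the first term and the logarithm from \eqref{eq:kss}, and replaces the smallest block size by the average block size.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Setting & From \cite{KSS} & This paper\\
\hline\hline
Given dendrogram & $\frac1{|M_{\min}|}\sqrt{\frac nm\log((\rho+k)\log n)}$ & $\frac{|\Mcal|}k\sqrt{\frac nm}$\\
Connected graph & $\frac{d_{\max}\rho}k\sqrt{\frac nm\,\mathrm{polylog}\,n}$ & $\frac\rho k\sqrt{\frac nm}$\\
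$d$-dimensional torus & $\frac{\rho}k\sqrt{\frac nm\,\mathrm{polylog}\,n}$ & $(\frac\rho k)^d\sqrt{\frac nm}$\\
Exact recovery & $\sqrt{\frac nm\log(d_{\max}\rho)\log(d_{\max}\rho\log n)}$ & $\sqrt{\frac nm\log(\rho+1)}$\\
\hline
\end{tabular}
\caption{Sufficient SNR scalings. Here $d_{\max}$ is the maximum degree.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the guarantees. The second and third entries for \cite{KSS} are what their corollary on partial recovery yields. Their first three entries also require the first term of \eqref{eq:kss}. Our torus entry assumes $k\le n/4$ and the weaker condition $\mu/\sigma\ge\sqrt{k/m}$. For example, any cluster of perimeter $O(\sqrt k)$ in the two-dimensional torus can then be consistently recovered at SNR $\omega(\frac1k\sqrt{n/m})$, the scaling known for rectangles.

\section{Main Results}
Let $G=(V,E)$ be a known graph, and write $\partial A$ for the set of edges with exactly one endpoint in $A$. As in \cite{KSS}, $\mu$ and $\sigma$ are known. Rescaling the sensing vectors, we take $\mu=\sigma=1$ and replace the budget by
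\[
T=m\mu^2/\sigma^2 .
\]
Procedures may be randomized, and must respect the budget for every sequence of observations. For $\rho\ge1$ and $1\le k\le n$, put
\[
\Ccal_{\rho,k}=\{C\subseteq V:|\partial C|\le\rho,\ |C|\le k\},\qquad
R(T)=\inf\max_{C^\star\in\Ccal_{\rho,k}}\EE|\hat C\triangle C^\star|,
\]
where the infimum is over procedures with budget $T$. Taking $k=n$ gives the whole cut-size class. The Hamming loss controls the distance used in \cite{KSS}, since
\[
\dist(\hat C,C^\star):=1-\frac{|\hat C\cap C^\star|}{\sqrt{|\hat C||C^\star|}}\le 1-\frac{2|\hat C\cap C^\star|}{|\hat C|+|C^\star|}\le\frac{|\hat C\triangle C^\star|}{|C^\star|}.
\]

\begin{definition}
A \textbf{packing} is a family $\Acal$ of disjoint nonempty vertex sets with $\sum_{A\in\Acal}|\partial A|\le\rho$ and $\sum_{A\in\Acal}|A|\le k$. A set $A$ is \textbf{hidden} from weights $\nu\in[0,\infty)^V$ if $\nu(A):=\sum_{v\in A}\nu_v\le1$. The \textbf{hidden volume} is
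\[
H(T)=\min_{\nu\ge0,\ \|\nu\|^2\le T}\ \max_{\text{packings }\Acal}\ \sum_{A\in\Acal:\ \nu(A)\le1}|A| .
\]
\end{definition}

The function $H$ is nonincreasing and at most $k$. Its definition involves neither noise nor adaptivity.

\subsection{Universal Guarantees}
Our main theorem makes no assumption on the graph.

\begin{theorem}\label{thm:main}
For each $\alpha\ge1/2$ there is a constant $c_\alpha$ with the following property. For any $G,\rho,k$ and $T>0$, let
\[
B=\sqrt{n/T}+\sup_{0<t\le T}(t/T)^\alpha H(t).
\]
Then
\[
\frac{H(T)}{625}\ \le\ R(T)\ \le\ c_\alpha\,B\log\left(e+\frac BT\right).
\]
\end{theorem}

Since $R(T)\le k$, the logarithm can be replaced by $2$ whenever $T\ge\min\{k,B\}$. The supremum is of order $H(T)$ if $H$ grows at most polynomially as the budget is reduced from $T$. Under this regularity condition, the theorem gives
\[
R(T)\asymp H(T)\qquad\text{whenever}\qquad \sqrt{n/T}\le H(T)\le T.
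\]
No regularity is needed to describe the budget required for a given relative error. For $\varepsilon>0$, let $T_R(\varepsilon)=\inf\{T:R(T)\le\varepsilon k\}$ and $T_H(\varepsilon)=\inf\{T:H(T)\le\varepsilon k\}$.

\begin{corollary}\label{cor:energy}
For every graph, $\alpha\ge1/2$ and $\varepsilon\in(0,1)$,
\[
T_H(625\varepsilon)\le T_R(\varepsilon),\qquad
T_R(4c_\alpha\varepsilon)\le\varepsilon^{-1/\alpha}\,T_H(\varepsilon)+\frac n{(\varepsilon k)^2}+\varepsilon k .
\]
Consequently, along any sequence of problems with $T\ge k+n/k^2$, we have $R(\lambda T)=o(k)$ for all sequences $\lambda\to\infty$ if and only if $H(\lambda T)=o(k)$ for all sequences $\lambda\to\infty$.
\end{corollary}

The first term of \eqref{eq:kss} forces $T\gg k$, and the second forces $T\gg n/k^2$. So the hidden volume decides consistency over $\Ccal_{\rho,k}$ throughout the range of budgets to which \eqref{eq:kss} can apply. At much smaller budgets, the logarithm in Theorem~\ref{thm:main} cannot be replaced by a constant; Appendix~\ref{app:examples} gives an example.

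The upper bound rests on a geometric fact (Lemma~\ref{lem:geometry}). If a random set has small cut size and weak correlations, then its total variance is bounded in terms of the hidden volume. Hence a posterior with larger variance has strong correlations, and these supply an informative sensing vector. The resulting procedure maintains a posterior on $\Ccal_{\rho,k}$, and we do not claim that it is computationally efficient.

\subsection{Cluster-Specific Guarantees}
Our second procedure is efficient and needs neither $\rho$ nor $k$. Its input is any ordering of $V$. Append inactive dummy vertices so that the length is a power of two, $n'<2n$. A \emph{block} is a dyadic interval of this list.

Algorithm~\ref{alg} labels blocks from coarse to fine. Each block inherits its parent's label, which changes only if a series of increasingly precise measurements all contradict it. Repeated elimination is the idea behind distilled sensing \cite{HCN}, and similar energy schedules appear in compressive binary search \cite{DA,MN}. The stopping rule lets us avoid union bounds: mistakes are tolerated at every level, and most are repaired at the next.

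\begin{algorithm}[h]
\caption{Inherit and Correct}\label{alg}
\begin{algorithmic}
\REQUIRE An ordering of $V$ and a budget $T$.
\STATE Set $\lambda=\max\{4,T/(86n)\}$. Let $z_0\in\{1,2,4,\dots\}$ be least with $z_0^2\ge86\lambda n/T$.
\STATE If $z_0>n'$, output $\emptyset$ and stop.
\FOR{$z=n',n'/2,\dots,z_0$}
\STATE Let $L_0$ be the set of the $N=n'/z$ blocks of size $z$.
\STATE Give each block its parent's label (the root starts as inactive).
\FOR{$i=1,2,\dots$}
\STATE Sense each $D\in L_{i-1}$ with $z^{-1}\sqrt{8\lambda i}\,\one_D$. It votes active if $y>\sqrt{2\lambda i}$, and inactive otherwise.
\STATE Let $L_i$ be the blocks of $L_{i-1}$ whose vote differs from their label.
\STATE If $L_i=\emptyset$ or $|L_i|>N2^{-i}$, flip the labels in $L_i$ and leave the inner loop.
\ENDFOR
\ENDFOR
\STATE Output the vertices of $V$ in active blocks of size $z_0$.
\end{algorithmic}
\end{algorithm}

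\begin{theorem}\label{thm:fast}
Algorithm~\ref{alg} always respects the budget and uses $O(n)$ measurements and operations. If $C^\star$ is a union of $r$ intervals of the ordering, then, for an absolute constant $c$,
\[
\EE|\hat C\triangle C^\star|\le c\,(r+1)\sqrt{n/T}\;e^{-T/(172n)} .
\]
\end{theorem}

Given a dendrogram, list its leaves from left to right. Then $r\le|\Mcal|\le |C^\star|/|M_{\min}|$, so $\EE\,\dist(\hat C,C^\star)\to0$ as soon as
\[
\frac\mu\sigma=\omega\left(\frac{|\Mcal|}{|C^\star|}\sqrt{\frac nm}\right).
\]
This condition is weaker than \eqref{eq:kss} for every dendrogram and every cluster.

On a connected graph we may instead use the depth-first search order. In that order, membership in any set $C$ changes at most $2|\partial C|$ times \cite[Lemma 1]{PSST}, so $r\le\rho+1$. This gives the second row of Table~\ref{tab:compare}. It also gives $\PP[\hat C\ne C^\star]\le\delta$ with $T=O(n\log(2\rho/\delta))$, which is the last row.

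\subsection{Evaluating the Hidden Volume}
On homogeneous graphs, the hidden volume reduces to an isoperimetric ratio. Let
\[
I(s)=\max\{|A|/|\partial A|:A\in\Ccal_{\rho,k},\ 0<|A|\le s\},
\]
with $I(s)=0$ if there is no such set.

\begin{proposition}\label{prop:iso}
Let $G$ be connected, $k\le n/4$ and $s=\sqrt{n/T}$. Then $H(T)\le\min\{k,\rho I(s)\}$. If $G$ is vertex-transitive, then also $H(T)\ge\frac16\min\{k,\rho I(s/2)\}$.
\end{proposition}

\begin{corollary}\label{cor:torus}
Let $G$ be the $d$-dimensional torus with equal sides, and let $s=\sqrt{n/T}$. Suppose $2\le s\le k\le n/4$ and $\rho\ge2d\,s^{1-1/d}$. If $d=1$, or if $T\ge\min\{k,\rho s^{1/d}\}$, then
\[
R(T)\asymp\min\Big\{k,\ \rho\Big(\frac{n\sigma^2}{m\mu^2}\Big)^{1/(2d)}\Big\},
\]
with constants depending only on $d$.
\end{corollary}

The case $d=1$ shows that the rate $\rho\sqrt{n/T}$ of Algorithm~\ref{alg} cannot be improved uniformly over connected graphs.

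On inhomogeneous graphs the choice of $\nu$ matters. Attach a path of $\ell$ vertices to an expander with at least $2k$ vertices. Putting weight $\sqrt{T/\ell}$ on each path vertex, and none elsewhere, gives $H(T)=O(\rho+\rho\sqrt{\ell/T})$, whatever the size of the expander.

\section{Conclusion}
The gain from graph structure in adaptive sensing is measured by the hidden volume. For budgets $T\ge k+n/k^2$, this answers the question of \cite{KSS} for consistent recovery of clusters with small cut size. Two problems remain. One is to attain the upper bound of Theorem~\ref{thm:main} in polynomial time on every graph. The other is to determine the risk when the budget is far below the hidden volume, where the hypercube shows that a further obstruction appears.

\appendix
\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}
We use an Assouad-type argument, as in \cite{ACD}. The prior comes from a game in which one player chooses a packing $\Acal$, the other chooses energies $\xi\ge0$ with $\sum_v\xi_v\le T$, and the payoff is
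\[
\sum_{A\in\Acal}|A|\Big(\frac34-\frac1{\sqrt2}\sum_{v\in A}\sqrt{\xi_v}\Big)_+ .
\]
The payoff is continuous and convex in $\xi$. Since $\frac34-\frac1{\sqrt2}>\frac1{25}$, its maximum over $\Acal$ is at least $H(T)/25$ for every $\xi$. By the minimax theorem, there is a random packing whose marginals $\lambda_A=\PP[A\in\Acal]$ satisfy
\begin{equation}\label{eq:game}
\sum_A\lambda_A|A|\Big(\frac34-\frac{\nu(A)}{\sqrt2}\Big)_+\ge\frac{H(T)}{25}\qquad\text{for all }\nu\ge0\text{ with }\|\nu\|^2\le T.
\end{equation}
They also satisfy $\sum_{A\ni v}\lambda_A\le1$, $\sum_A\lambda_A|\partial A|\le\rho$ and $\sum_A\lambda_A|A|\le k$. We consider only sets with $\lambda_A>0$, all of which lie in $\Ccal_{\rho,k}$. Call $A$ \emph{large} if $|\partial A|>\rho/2$ or $|A|>k/2$, and \emph{small} otherwise. A packing has at most two large sets, so $\sum_{A\text{ large}}\lambda_A\le2$.

For small $A$, draw independent $N_A\sim\mathrm{Poisson}(\lambda_A/20)$. Let $X=X(N)$ be the union of the sets with $N_A>0$. Let $\Gcal$ be the event that $\sum N_A|\partial A|\le\rho/2$ and $\sum N_A|A|\le k/2$. On $\Gcal$, both $X$ and $X\cup A$ belong to $\Ccal_{\rho,k}$ for every small $A$. By Markov's inequality, for each vertex $v$,
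\[
\PP[\Gcal,\ v\notin X]\ge1-\tfrac1{10}-\tfrac1{10}-\tfrac1{20}=\tfrac34 .
\]

Fix a procedure with worst-case risk $\bar R$. Let $\nu_{0,v}^2$ and $\nu_{1,v}^2$ be the expectations of $\sum_ia_{i,v}^2$ when the cluster is $\emptyset$ and the random set $X$, respectively. Put $\nu_v^2=(\nu_{0,v}^2+\nu_{1,v}^2)/2$. Then $\|\nu\|^2\le T$ and $\nu_0,\nu_1\le\sqrt2\,\nu$.

\paragraph{Small sets.}
Let $P$ and $P_A$ be the joint laws of $N$ and the run of the procedure when the cluster is $X$ and $X\cup A$, respectively. The chain rule and Minkowski's inequality give
\[
\mathrm{KL}(P\|P_A)=\frac12\EE_P\sum_i(a_i^T\one_{A\setminus X})^2\le\frac12\EE_P\sum_i\Big(\sum_{v\in A}|a_{i,v}|\Big)^2\le\frac{\nu_1(A)^2}2 .
\]
By Pinsker's inequality, $P$ and $P_A$ differ by at most $\nu(A)/\sqrt2$ on any event. Hence, for $v\in A$,
\begin{equation}\label{eq:two}
P[\Gcal,\ v\in\hat C\setminus X]+P_A[\Gcal,\ v\notin X\cup\hat C]\ge\Big(\frac34-\frac{\nu(A)}{\sqrt2}\Big)_+ .
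\end{equation}
Multiply by $\lambda_A$ and sum over small $A$ and $v\in A$. The first terms sum to at most $\EE_P[\one_\Gcal|\hat C\setminus X|]\le\bar R$. For the second terms, define
\[
\phi_v(N)=\one\Big\{X(N)\in\Ccal_{\rho,k},\ \sum_{A\ni v}N_A=1\Big\}\,\PP_{C^\star=X(N)}[v\notin\hat C].
\]
Let $N^{+A}$ be $N$ with $N_A$ increased by one. The second term of \eqref{eq:two} is at most $\EE\phi_v(N^{+A})$, and the Poisson distribution satisfies $\lambda_A\EE\phi_v(N^{+A})=20\,\EE[N_A\phi_v(N)]$. So the second terms sum to at most $20\sum_v\EE\phi_v(N)\le20\bar R$.

\paragraph{Large sets.}
The same comparison between the clusters $\emptyset$ and $A$ gives
\[
|A|\big(1-\nu(A)/\sqrt2\big)_+\le\EE_{\emptyset}|\hat C\cap A|+\EE_A|A\setminus\hat C|\le2\bar R .
\]
Large sets therefore contribute at most $4\bar R$ to \eqref{eq:game}. Altogether $H(T)/25\le25\bar R$. \qed

\section{Proof of Theorem~\ref{thm:fast}}
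At block size $z$, at most $N2^{1-i}$ blocks enter round $i$, and each costs at most $8\lambda i/z$. The level thus takes at most $2N$ measurements and energy $32\lambda n'/z^2$. Summing over $z$ gives $O(n)$ measurements and energy at most $86\lambda n/z_0^2\le T$.

Call a block \emph{pure} if it is contained in $C^\star$ or disjoint from it. Put $\beta=e^{-\lambda}\le e^{-4}$. A pure block votes wrongly in round $i$ with probability at most $\beta^i$. Fix a level and condition on its initial labels. Draw in advance independent votes for all blocks and all rounds. Let $w$ be the number of blocks that are impure or initially mislabeled.

A mislabeled pure block is corrected unless it casts a wrong vote. So it stays mislabeled with probability at most $\sum_i\beta^i\le2\beta$.

Now let $D$ be a correctly labeled pure block. Let $Z$ count the other correctly labeled pure blocks whose vote in round $i$ is wrong. For $D$ to be flipped in round $i$, its own vote must be wrong and $Z+1+w>N2^{-i}$. These events are independent, and
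\[
\PP[Z+1+w>N2^{-i}]\le4(1+w)2^i/N .
\]
This is trivial if $N2^{-i}\le2(1+w)$. Otherwise the event implies $Z>N2^{-i}/2$. The mean and variance of $Z$ are at most $N\beta^i\le N2^{-i}/4$, so Chebyshev's inequality gives the bound.

Let $F$ be the number of pure blocks mislabeled at the end of the level. Summing over $D$ and $i$, its conditional expectation is at most
\[
2\beta w+4(1+w)\sum_{i\ge1}(2\beta)^i\le11\beta(1+w).
\]
Each level has at most $2r$ impure blocks. Hence $w\le4r+2F'$, where $F'$ is the count at the previous level ($F'=0$ at the root). Since $22\beta\le1/2$, induction gives $\EE F\le22\beta(1+4r)$ at every level.

If $T\ge344n$, then $z_0=1$ and the risk is at most $22(1+4r)e^{-T/(86n)}$. Otherwise $z_0\le38\sqrt{n/T}$. The risk is then at most $z_0(\EE F+2r)\le z_0(1+4r)$, or at most $n\le z_0$ if $z_0>n'$. In each case the theorem follows. \qed

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}
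The class $\Ccal_{\rho,k}$ is finite, and the risk vectors of randomized procedures form a convex set. By the minimax theorem, it suffices to bound the Bayes risk under an arbitrary prior on $\Ccal_{\rho,k}$.

For a distribution on $\Ccal_{\rho,k}$, write $p_v=\PP[v\in C^\star]$ and $b_v=p_v(1-p_v)$. Let $\Sigma$ be the covariance matrix of $\one_{C^\star}$, and let $\Gamma=\sum_vb_v\le k$ be the \emph{total variance}. Along any procedure, the total variance of the posterior is a supermartingale. The estimate $\{v:p_v>1/2\}$ has expected loss at most $2\Gamma$, so our task is to make $\Gamma$ small.

For $f:V\to[0,\infty)$, let $\TV(f)=\sum_{vw\in E}|f_v-f_w|$. We use the co-area formula $\TV(f)=\int_0^\infty|\partial\{f>z\}|\,dz$ and the inequalities $\TV(b)\le\TV(p)\le\rho$. Finally, put
\[
h(t)=H(t)+\sqrt{n/t}.
\]

\subsection{Correlations and Hidden Sets}
The first lemma extends the bound on hidden packings to families with any cut size.

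\begin{lemma}\label{lem:batch}
If $h(t)\le k$, there are weights $\nu\ge0$ with $\|\nu\|^2\le2t$ such that every family of disjoint sets hidden from $\nu$ satisfies
\[
\sum_A|A|\le h(t)\Big(1+\frac1\rho\sum_A|\partial A|\Big).
\]
\end{lemma}
\begin{proof}
Let $\nu^*$ attain $H(t)$, and put $\nu_v=\max\{\nu^*_v,\sqrt{t/n}\}$. A set hidden from $\nu$ is hidden from $\nu^*$ and has at most $\sqrt{n/t}$ vertices. Group the sets into batches, closing a batch as soon as its total size exceeds $H(t)$. Every batch has total size at most $h(t)\le k$. By the choice of $\nu^*$, a closed batch is not a packing, so its cut sizes sum to more than $\rho$. At most one batch is left open.
\end{proof}

The next lemma is the core of the argument. Its hypothesis is a weighted form of spectral independence \cite{ALO}. The proof combines min-wise hashing, or correlated rounding \cite{Broder,KT}, with random thresholds in the spirit of \cite{CKR}.

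\begin{lemma}\label{lem:geometry}
Let $t$ and $\nu$ be as in Lemma~\ref{lem:batch}, and fix a distribution on $\Ccal_{\rho,k}$. Suppose $0\le f_v\le b_v$ for all $v$, and $\TV(f)\le2\rho$. Let $U=\{f>0\}$, let $\eta\in(0,1]$, and put $W_v=72\nu_v/b_v+\eta$ for $v\in U$. If
\begin{equation}\label{eq:weak}
\sum_{v\in U}W_v^2(\Sigma a)_v^2\le1\qquad\text{for every unit vector }a,
\end{equation}
then $\sum_vf_v\le K_1h(t)\log(e/\eta)$, where $K_1$ is an absolute constant.
\end{lemma}

\begin{proof}
We construct a random partition of $U$ that separates few edges and whose parts are usually hidden.

\emph{Step 1: bounding the marginals away from one.}
By the co-area formula, some $z\in[1/3,2/3]$ has $|\partial\{p>z\}|\le3\rho$. Let $Y=C^\star\triangle\{p>z\}$ and $q_v=\PP[v\in Y]$. Then
\[
|\partial Y|\le4\rho,\qquad b_v\le q_v\le2/3,
\]
and the covariances of $\one_Y$ equal those of $\one_{C^\star}$ up to sign. For $u,v\in U$, let $\gamma_{uv}=|\Sigma_{uv}|/\sqrt{q_uq_v}$.

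\emph{Step 2: using the hypothesis.}
Let $\Sigma_U$ be the principal submatrix on $U$, and let $W=\mathrm{diag}(W_v)$. By \eqref{eq:weak}, $W\Sigma_U$ has operator norm at most one. The positive semidefinite matrix $Q=W^{1/2}\Sigma_UW^{1/2}$ is similar to it, so $Q^2\preceq Q$. The diagonal entries of this inequality give $\sum_{u\in U}W_u\Sigma_{uv}^2\le b_v$. Dividing by $q_v$, we obtain
\begin{equation}\label{eq:row}
\sum_{u\in U}(72\nu_u+\eta q_u)\gamma_{uv}^2\le1\qquad(v\in U).
\end{equation}

\emph{Step 3: the partition.}
Draw independent copies $Y_1,Y_2,\dots$ of $Y$, and hash each $v\in U$ to the first index $i$ with $v\in Y_i$. Two vertices receive the same hash with probability
\[
J(u,v)=\frac{\PP[u\in Y\text{ and }v\in Y]}{\PP[u\in Y\text{ or }v\in Y]} .
\]
This interpretation shows that $|J(u,v)-J(u,w)|\le1-J(v,w)$. Also,
\[
J(u,v)\le\frac{|\Sigma_{uv}|+q_uq_v}{\max\{q_u,q_v\}}\le\gamma_{uv}+q_u .
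\]
Since $1-\sqrt{2/3}>1/6$, it follows that
\begin{equation}\label{eq:near}
J(u,v)\ge q_u^{1/2}\quad\Longrightarrow\quad J(u,v)\le6\gamma_{uv}.
\end{equation}

Let $j=9+\lceil10\log(1/\eta)\rceil$, so that $q_u^{(j-9)/4}\le\eta$. Take $j$ independent hashes, and write $u\equiv v$ if all of them agree on $u$ and $v$. This has probability $J(u,v)^j$. Independently, draw $\theta_u$ uniformly from $[q_u^{1/2},q_u^{1/4}]$, an interval of length at least $q_u^{1/4}/11$. Define
\[
S_v=\{u\in U:\ u\equiv v,\ J(u,v)\ge\theta_u\},
\]
and put $v$ and $w$ in the same part when $S_v=S_w$. Every $w$ lies in $S_w$, so the part containing $v$ is a subset of $S_v$. By \eqref{eq:near} and \eqref{eq:row},
\[
\EE\,\nu(S_v)\le\sum_{u\in U}\nu_uJ(u,v)^2\,\one\{J(u,v)\ge q_u^{1/2}\}\le36\sum_{u\in U}\nu_u\gamma_{uv}^2\le\frac12 .
\]
Thus each $v\in U$ lies in a hidden part with probability at least $1/2$.

\emph{Step 4: the probability of separation.}
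Fix $v,w\in U$, and let $\Delta=1-J(v,w)$. First, $\PP[v\not\equiv w]\le j\Delta$. If $v\equiv w$ and $u\in S_v\setminus S_w$, then
\[
u\equiv w\qquad\text{and}\qquad J(u,w)<\theta_u\le J(u,v).
\]
These two events are independent. The second is possible only if $J(u,w)\le q_u^{1/4}$ and $J(u,v)\ge q_u^{1/2}$, and then \eqref{eq:near} gives $36\gamma_{uv}^2/q_u\ge1$. Their joint probability is therefore at most
\[
q_u^{j/4}\cdot\frac{11\Delta}{q_u^{1/4}}\cdot\frac{36\gamma_{uv}^2}{q_u}
=396\,\Delta\,q_u^{(j-9)/4}q_u\gamma_{uv}^2\le396\,\Delta\,\eta q_u\gamma_{uv}^2 .
\]
Sum over $u$ using \eqref{eq:row}, and repeat with $v$ and $w$ exchanged. This gives $\PP[S_v\ne S_w]\le(j+792)\Delta$. Since $\min\{f_v,f_w\}\le\PP[v\in Y\text{ or }w\in Y]$, every edge $vw$ inside $U$ satisfies
\begin{equation}\label{eq:sep}
\min\{f_v,f_w\}\,\PP[S_v\ne S_w]\le(j+792)\,\PP[vw\in\partial Y].
\end{equation}

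\emph{Step 5: counting.}
For each $z\in(0,1/4)$, apply Lemma~\ref{lem:batch} to the sets $A\cap\{f>z\}$, where $A$ ranges over the hidden parts. Integrating over $z$ gives
\[
\sum_{A\text{ hidden}}\ \sum_{v\in A}f_v\le h(t)\Big(\frac14+\frac1\rho\sum_{\text{all parts }A}\TV(f\one_A)\Big).
\]
The last sum equals $\TV(f)$ plus twice the sum of $\min\{f_v,f_w\}$ over the edges joining different parts. By \eqref{eq:sep}, its expectation is at most $2\rho+8(j+792)\rho$. Taking expectations,
\[
\frac12\sum_vf_v\le h(t)\Big(\frac94+8(j+792)\Big).\qedhere
\]
\end{proof}

\subsection{One Adaptive Phase}
We now turn correlations into measurements. Sensing along a leading direction of the posterior covariance is a familiar design rule \cite{JXC}. Our small-step analysis is a discrete form of stochastic localization \cite{Eldan}.

\begin{lemma}\label{lem:phase}
There is an absolute constant $K_2\ge1$ with the following property. Let $t>0$, and suppose a prior on $\Ccal_{\rho,k}$ has total variance
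\begin{equation}\label{eq:phase}
\Gamma\ge K_2\,h(t)\log(e+\Gamma/t).
\end{equation}
Then some procedure with budget $K_2t$ ends with a posterior total variance $\Gamma'$ satisfying $\PP[\Gamma'\le\Gamma/2]\ge1/2$.
\end{lemma}

\begin{proof}
Let $\kappa_0=1/(16\cdot72^2)$, and take an integer $K_2\ge\max\{6K_1,40/\kappa_0\}$. We have $h(t)\le\Gamma\le k$, so Lemma~\ref{lem:batch} provides weights $\nu$. Put $\eta^2=\min\{1,t/\Gamma\}$, and note that $\log(e/\eta)\le\frac32\log(e+\Gamma/t)$. With $b_v^0$ denoting the prior variances, define
\[
\Phi(p)=\sum_{v:\,b_v^0>0}\nu_v^2\log\Big(1+\frac{4p_v(1-p_v)}{b_v^0}\Big)+\eta^2\sum_vp_v(1-p_v).
\]
This function is smooth and nonnegative on $[0,1]^V$. Its initial value is at most $2t\log5+t\le5t$. Vertices with $b_v^0=0$ keep variance zero throughout.

Consider a posterior, with parameters $p,b,\Sigma$, whose total variance exceeds $\Gamma/2$. Let $f=(b-b^0/4)_+$. Then $\TV(f)\le2\rho$ and
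\[
\sum_vf_v>\Gamma/4\ge K_1h(t)\log(e/\eta).
\]
By Lemma~\ref{lem:geometry}, some unit vector $a$ violates \eqref{eq:weak}. To make the choice measurable, take the first such vector in a fixed dense sequence. Let $g=\Sigma a$.

For $\zeta>0$, the second derivative of $\log(\zeta+p_v(1-p_v))$ is $-(1+2\zeta-2b_v)/(\zeta+b_v)^2$. This is always negative, and is at most $-1/(8b_v^2)$ when $b_v>\zeta$. Taking $\zeta=b_v^0/4$, we get
\begin{equation}\label{eq:hess}
-g^T\nabla^2\Phi(p)\,g\ge\sum_{v\in U}\Big(\frac{\nu_v^2}{8b_v^2}+2\eta^2\Big)g_v^2\ge\kappa_0\sum_{v\in U}W_v^2g_v^2\ge\kappa_0 .
\end{equation}

Sense with $\sqrt\delta\,a$, where $0<\delta\le1$, and let $y$ be the observation. Writing $x_C=a^T\one_C$, the posterior weight of $C$ is multiplied by a factor proportional to $\exp(\sqrt\delta\,yx_C-\delta x_C^2/2)$. Under a tilt $\exp(\xi_1x_C+\xi_2x_C^2)$, the first and second derivatives in $\xi$ of the mean of $\one_C$ are joint cumulants of bounded variables. They are thus bounded in terms of $n$ alone, and the new marginals satisfy
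\[
p'=p+\sqrt\delta\,y\,g+O(\delta(1+y^2)).
\]
Moreover, $\EE p'=p$, $\EE y^2=1+O(\delta)$, and each moment of $y$ is bounded in terms of $n$. Taylor's theorem and \eqref{eq:hess} now give
\[
\EE\Phi(p')\le\Phi(p)-\kappa_0\delta/2+O(\delta^{3/2}).
\]
The implied constant depends on $n$ and $\Phi$, but not on the current posterior or on $a$. Choose $\delta$ so small that the expected decrease is at least $\kappa_0\delta/4$, and so that $t/\delta$ is an integer.

Repeat this step until the total variance is at most $\Gamma/2$. Since $\Phi\ge0$, the expected energy spent is at most $20t/\kappa_0\le K_2t/2$. We abort when the energy reaches $K_2t$, and Markov's inequality completes the proof.
\end{proof}

Fix $\beta\in(0,1)$. The tangent to $u\mapsto u^{1-\beta}$ at $u=1$ lies above the curve. On $[0,1/2]$ it does so by at least some $2\kappa>0$ depending only on $\beta$. Since $\EE\Gamma'\le\Gamma$, the phase of Lemma~\ref{lem:phase} therefore satisfies
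\begin{equation}\label{eq:frac}
\EE[(\Gamma')^{1-\beta}]\le(1-\kappa)\Gamma^{1-\beta}.
\end{equation}

\subsection{Combining the Phases}
It remains to control the expected total variance within a fixed budget. We do so by using shorter phases when the variance is larger. Set
\[
\beta=\frac1{4\alpha},\qquad K_3=\frac{2K_2}{1-2^{-\beta}},\qquad L=\log(e+B/T),\qquad\Gamma_*=K_4BL,
\]
where $K_4\ge1$ is chosen below. For $\Gamma\ge\Gamma_*$, define
\[
t(\Gamma)=\frac T{K_3}\Big(\frac{\Gamma_*}\Gamma\Big)^\beta .
\]

We first check that \eqref{eq:phase} holds with $t=t(\Gamma)$. Write $\Gamma=x\Gamma_*$ with $x\ge1$. Since $\alpha\ge1/2$, we have $h(t)\le B(T/t)^\alpha$ for $t\le T$. Thus $h(t(\Gamma))\le K_3^\alpha Bx^{1/4}$. Also $\Gamma_*/T\le K_4e^{2L}$, so
\[
\log(e+\Gamma/t(\Gamma))\le\log(2K_3K_4)+2\log x+2L\le\big(\log(2K_3K_4)+3\big)Lx^{3/4}.
\]
It suffices to take $K_4$, depending only on $\alpha$, with $K_4\ge K_2K_3^\alpha(\log(2K_3K_4)+3)$.

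\paragraph{One stage.}
For $i\ge0$, let $\Gamma_i=2^i\Gamma_*$ and $t_i=t(\Gamma_i)$. Stage $i$ has a clock that starts at zero. While the clock is below $t_i$ and the current total variance $\Gamma$ exceeds $\Gamma_i$, we run a phase with parameter $t(\Gamma)$, using the current posterior as its prior, and advance the clock by $t(\Gamma)$. Each advance is at most $t_i$, so the stage uses energy at most $2K_2t_i$. The number $N$ of phases is bounded, because $\Gamma\le n$.

Let $\Gamma^{(0)},\dots,\Gamma^{(N)}$ be the successive total variances, so that phase $l$ starts from $\Gamma^{(l)}$. We have $t(\Gamma)\Gamma=t_i\Gamma_i^\beta\Gamma^{1-\beta}$. Summing \eqref{eq:frac} over the phases gives
\begin{equation}\label{eq:occupation}
\EE\sum_{l<N}t(\Gamma^{(l)})\Gamma^{(l)}\le\kappa^{-1}t_i\Gamma_i^\beta\,\EE[(\Gamma^{(0)})^{1-\beta}].
\end{equation}
For $u\in[0,t_i)$, let $l(u)$ be the index of the phase running at clock time $u$, or $N$ if the stage has ended by then. In the latter case $\Gamma^{(N)}\le\Gamma_i$. The clock length of a phase is known when it starts, so $l(u)$ is a stopping time. Optional stopping gives $\EE\Gamma^{(N)}\le\EE\Gamma^{(l(u))}$. Averaging over $u$, and using \eqref{eq:occupation} and Young's inequality,
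\[
\EE\Gamma^{(N)}\le\Gamma_i+\kappa^{-1}\Gamma_i^\beta\,\EE[(\Gamma^{(0)})^{1-\beta}]\le\frac14\EE\Gamma^{(0)}+K_5\Gamma_i,
\]
where $K_5$ depends only on $\alpha$.

\paragraph{All stages.}
Choose $i_0\ge0$ with $4^{-i_0}n\le\Gamma_*$, and run stages $i_0,i_0-1,\dots,0$. The energy used is at most $2K_2\sum_{i\ge0}t_i=T$. The final expected total variance is at most
\[
4^{-i_0}n+K_5\sum_{i\ge0}4^{-i}2^i\Gamma_*\le(1+2K_5)K_4BL .
\]
The Bayes risk is at most twice this, which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:energy}}
The first inequality is the lower bound of Theorem~\ref{thm:main}. Let $T$ equal the right side of the second. If $t\le\varepsilon^{1/\alpha}T$, then $(t/T)^\alpha H(t)\le\varepsilon k$. Otherwise $t>T_H(\varepsilon)$, so $H(t)\le\varepsilon k$. Hence $B\le2\varepsilon k\le2T$, and $R(T)\le4c_\alpha\varepsilon k$.

In the equivalence, the forward direction again follows from the lower bound. Conversely, fix $\varepsilon$ and a sequence $\lambda\to\infty$. Eventually $T_H(\varepsilon)\le\sqrt\lambda\,T$, so the second inequality eventually gives $T_R(4c_\alpha\varepsilon)<\lambda T$. \qed

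\section{Proofs of Proposition~\ref{prop:iso} and Corollary~\ref{cor:torus}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
The constant weights $\nu_v=1/s$ give the upper bound.

For the lower bound, assume $I(s/2)>0$ and let $A$ attain it. Put $N=\lfloor\min\{\rho/|\partial A|,k/|A|\}\rfloor\ge1$. Let $A_1,\dots,A_N$ be the images of $A$ under independent uniform automorphisms, and put $A_i'=A_i\setminus\bigcup_{l\ne i}A_l$. An edge in one of the sets $\partial A_i'$ lies in some $\partial A_l$. An edge in both $\partial A_i'$ and $\partial A_l'$ lies in both $\partial A_i$ and $\partial A_l$. So the nonempty sets $A_i'$ form a packing.

Fix $\nu$ with $\|\nu\|^2\le T$. By transitivity, $\EE\,\nu(A_i)=|A|\|\nu\|_1/n\le|A|/s\le1/2$, so $A_i$ is hidden with probability at least $1/2$. Given $A_i$, each of its vertices lies in $A_i'$ with probability at least $1-k/n\ge3/4$. The expected total size of the hidden sets in the packing is thus at least $\frac38N|A|\ge\frac3{16}\min\{k,\rho I(s/2)\}$.
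\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:torus}]
A cube of side $\lfloor(s/2)^{1/d}\rfloor$ lies in $\Ccal_{\rho,k}$, so $I(s/2)\gtrsim s^{1/d}$. Proposition~\ref{prop:iso} and Theorem~\ref{thm:main} give the lower bound.

For the upper bound, the empty estimate has risk at most $k$, so assume $k>\rho s^{1/d}$. For $d=1$, use Theorem~\ref{thm:fast}. In general, sets with at most $n/2$ vertices satisfy $|\partial A|\gtrsim|A|^{1-1/d}$ \cite{BL}. Proposition~\ref{prop:iso} then gives $H(t)\lesssim\rho(n/t)^{1/(2d)}$ for all $t$. With $\alpha=1/2$, we get $B\lesssim s+\rho s^{1/d}\lesssim\rho s^{1/d}\le T$, and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{The logarithm cannot be replaced by a constant.}
Let $G$ be the hypercube with $n=2^N$ vertices. Take $\rho=k=n/2$, $T=\sqrt N/n$ and $\alpha=1/2$. The edge-isoperimetric inequality on the hypercube states that $|\partial A|\ge|A|\log_2(n/|A|)$. With constant weights, it gives $H(t)\le4n/\log_2N$ for $t\ge N^{-1/4}T$. For smaller $t$, we have $(t/T)^{1/2}H(t)\le N^{-1/8}n$. Hence $B=O(n/\log N)$.

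On the other hand, the class contains the $2N$ half-cubes. Their indicators are $(\one\pm\chi_i)/2$, where the $\chi_i$ are orthogonal and $\|\chi_i\|^2=n$. For any procedure, the divergence from the law under the constant signal $\one/2$ to the law under a half-cube is on average at most $nT/(8N)\to0$. Every fixed set has average Hamming distance $n/2$ from the half-cubes. Pinsker's inequality gives $R(T)\ge(1/2-o(1))n$, so $R(T)/B\to\infty$.

\begin{thebibliography}{99}
\bibitem{ALO} N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}, 2020.
\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es and M. A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 2013. arXiv:1111.4646.
\bibitem{BKRS} S. Balakrishnan, M. Kolar, A. Rinaldo and A. Singh. Recovering block-structured activations using compressive measurements. \emph{Electron. J. Statist.}, 2017.
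\bibitem{BL} B. Bollob\'as and I. Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica}, 1991.
\bibitem{Broder} A. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{CKR} G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SODA}, 2001.
\bibitem{CT} R. M. Castro and E. T\'anczos. Adaptive compressed sensing for support recovery of structured sparse sets. \emph{IEEE Trans. Inform. Theory}, 2017. arXiv:1410.4593.
\bibitem{CGVZ} N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Active learning on trees and graphs. \emph{COLT}, 2010. arXiv:1301.5112.
\bibitem{DA} M. A. Davenport and E. Arias-Castro. Compressive binary search. \emph{ISIT}, 2012.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
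\bibitem{GB} A. Guillory and J. Bilmes. Label selection on graphs. \emph{NIPS}, 2009.
\bibitem{HCN} J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{JXC} S. Ji, Y. Xue and L. Carin. Bayesian compressive sensing. \emph{IEEE Trans. Signal Process.}, 2008.
\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM}, 2002.
\bibitem{KSS} A. Krishnamurthy, J. Sharpnack and A. Singh. Recovering graph-structured activations using adaptive compressive measurements. \emph{Asilomar}, 2013. arXiv:1305.0213.
\bibitem{PSST} O. H. Madrid Padilla, J. Sharpnack, J. G. Scott and R. J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. arXiv:1608.03384.
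\bibitem{MN} M. L. Malloy and R. D. Nowak. Near-optimal adaptive compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2014. arXiv:1306.6239.
\bibitem{SH} A. Soni and J. Haupt. On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. \emph{IEEE Trans. Inform. Theory}, 2014.
\end{thebibliography}
\end{document}
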